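# Learning Independent and Interacting Tier-based Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a strongly target-specified function, each input symbol consults one tier of the output. For windows of size 2, these tiers are known to be learnable from a characteristic set containing examples for every transducer state. The number of states can be exponential in the sizes of the input and output alphabets $\Sigma$ and $\Delta$. We show that $\Theta(|\Sigma||\Delta|)$ examples are necessary and sufficient, with a learner whose time is linear in the sample. The learner also handles interactions between a tier and a bounded local context. We then let each input symbol consult a nested hierarchy of tiers, of unknown depth and with any window size. A unique least hierarchy exists, and is efficiently identifiable, for all input-oriented functions of this kind and for the output-oriented ones whose partial outputs are closed under deletion. For general output-oriented functions, two nested tiers or a window of size 3 already rule out a polynomial-time learner with efficiently computable characteristic sets, unless P = NP. The same holds for finding any constant number of unrestricted tiers when two suffice.

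**Keywords:** grammatical inference; subregular functions; tier hierarchies; characteristic sets

## 1. Introduction

Many long-distance phonological patterns become local once irrelevant segments are erased. The Tier-based Strictly Local (TSL) languages formalize this observation for phonotactics (Heinz et al., 2011), and the TSL functions do so for processes (Burness and McMullin, 2019). A language with several such processes generally needs several tiers, which led Burness and McMullin (2020) to the Multi-Tiered Strictly Local (MTSL) functions; see also Burness (2022). We write OMTSL$_k$ or IMTSL$_k$ according to whether the tiers are projected from the output or the input, where $k$ is the window size.

Our starting point is Theorem 18 of Burness and McMullin (2021a). It says that the canonical tiers of a total *strongly target-specified* OMTSL$_2$ function, in which each input symbol tracks one tier, are identifiable in polynomial time and data. Their characteristic set has up to $O(|Q||\Sigma|^3)$ examples and at least $|Q|$, where $Q$ is the state set of the canonical transducer. Their time bound is quintic in the sample, and Burness and McMullin (2021b) brought tier induction down to quadratic time. Burness and McMullin (2021a) also ask whether efficient learning survives when a symbol tracks a nested hierarchy of tiers, and they conjecture that arbitrary sets of tiers are hard to learn. Learners for multi-tiered *languages* exist (McMullin et al., 2019; Swanson, 2025), but they infer constraints on strings rather than maps.

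This paper strengthens the theorem and addresses both questions.

1. For the same class, $8(|\Sigma|+1)(|\Delta|+1)$ examples suffice to identify both the canonical tiers and the function, in time linear in the sample. The number of examples is optimal up to a constant factor. The learner extends to tiers that interact with a local context (Theorem 15).
2. For every $k$, hierarchies of unbounded depth are efficiently identifiable in the input orientation, and in the output orientation under a deletion-closure condition (Theorem 22).
3. Without that condition, one tier per symbol and $k=2$ is the only efficiently identifiable combination of depth and window size in the output orientation, unless P = NP. The conjecture about arbitrary tiers holds in the same sense (Theorem 26).

In all three results, efficiency includes being able to compute a characteristic set from the target transducer. Proposition 27 shows why the third result needs this requirement.

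Section 2 fixes notation and the learning criterion, and Section 3 defines the function classes. Section 4 adapts the earlier results that we need. Sections 5, 6 and 7 prove the three results in turn, and Section 8 lists what remains open.

## 2. Preliminaries

Let $\Sigma$ and $\Delta$ be non-empty finite alphabets, let $\lambda$ be the empty string, and let $\ltimes\notin\Sigma$ mark the end of an input. The members of $\Sigma_\ltimes=\Sigma\cup\{\ltimes\}$ are called *targets*. We write $u\sqsubseteq v$ when $u$ is a prefix of $v$, and then $u^{-1}v$ is the remainder of $v$. Longest common prefixes are denoted by $\mathtt{lcp}$. The string $\mathtt{suff}^n(u)$ consists of the last $n$ symbols of $u$, or all of $u$ if it is shorter. A *tier* $T$ is a set of symbols, and $\mathtt{suff}^n_T(u)$ results from erasing the symbols outside $T$ and then applying $\mathtt{suff}^n$. Every function $f:\Sigma^*\to\Delta^*$ to be learned is total.

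**Definition 1 Prefix function and contribution** (Chandlee et al., 2015; Burness and McMullin, 2021a)
*For $w\in\Sigma^*$ and $x\in\Sigma_\ltimes$, put*
$$f^p(w)=\mathtt{lcp}(f(w\Sigma^*)),\qquad f^p(w\ltimes)=f(w),\qquad \mathtt{cont}_f(x,w)=f^p(w)^{-1}f^p(wx).$$

The *tail map* of $w$ is $t_w(z)=f^p(w)^{-1}f(wz)$. If there are finitely many tail maps, $f$ is *subsequential*, and they form the state set $Q$ of its canonical transducer $\mathcal M$. This machine first writes $f^p(\lambda)$, and its transition outputs and final outputs are the contributions. Its size includes the alphabets, which we never treat as constants.

A *sample* $S$ is a finite set of examples $(w,f(w))$, and $\|S\|$ is the sum of $1+|w|+|f(w)|$ over them. No alignment between inputs and outputs is supplied. Time is measured on a unit-cost random access machine.

**Definition 2 Efficient identification**
*A sample is a* characteristic set *for a learner and a function $f$ if the learner answers correctly on every sample of $f$ containing it. The learner is* efficient *on a class if it runs in time polynomial in $\|S\|$, $|\Sigma|$ and $|\Delta|$, and a characteristic set for each member of the class can be computed from $\mathcal M$ in polynomial time.*

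This is the criterion of de la Higuera (1997) with the added demand of computability, as used for example by Loulergue and Habermehl (2026). The characteristic sets of Burness and McMullin (2021a) meet that demand.

## 3. Multi-tiered Functions

To treat both orientations together, define the *record* $\rho(w)$ to be $w$ in the input orientation and $f^p(w)$ in the output orientation. The record alphabet $\Gamma$ is $\Sigma$ or $\Delta$ accordingly, and $D=\rho(\Sigma^*)$ is the set of records. Throughout, $k\ge2$ and $m=k-1$.

**Definition 3 Target specification** (after Burness and McMullin, 2020, 2021a)
*A set $\Theta$ of tiers $T\subseteq\Gamma$ is* adequate *for a target $x$ if $\mathtt{cont}_f(x,w)$ is determined by the strings $\mathtt{suff}^m_T(\rho(w))$ for $T\in\Theta$. The function is MTSL$_k$ if every target has an adequate set. It is* target-specified *if every target has an adequate* hierarchy, *meaning a set totally ordered by inclusion. It is* strongly target-specified *if one tier per target is enough.*

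These functions are subsequential, since the finitely many possible tuples of tier suffixes can serve as states. The canonical transducer may nevertheless be very large. For $1\le i\le n$, let $y_i$ always write $b_i$, and let $x_i$ write $b_i$ if a $b_i$ has already been written and $a_i$ otherwise. This function is strongly target-specified OMTSL$_2$ over alphabets of size $2n$, and it has $2^n$ states. A characteristic set with an example for each state is exponentially large, whereas ours will have $O(n^2)$ examples.

Burness and McMullin (2021a) illustrate the limits of strong target specification with Samala, where the outcome of /s/ depends jointly on the adjacent segment and on the nearest sibilant. The case $\ell=1$ of the next definition permits this kind of interaction.

**Definition 4 Local conditioning**
*Fix $\ell\ge0$. A tier $T\subseteq\Delta$ is an* $x$-tier *if $\mathtt{cont}_f(x,w)$ is determined by $\mathtt{suff}^\ell(f^p(w))$ together with $\mathtt{suff}^1_T(f^p(w))$. The function is* $\ell$-conditioned *if every target $x$ has an $x$-tier.*

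The $0$-conditioned functions are exactly the strongly target-specified OMTSL$_2$ functions.

## 4. Previous Learning Results

We need three known ideas in slightly adjusted forms. The first is the basis of tier induction in Burness and McMullin (2019, 2021a). Their argument is unaffected by a local context.

**Lemma 5 Canonical tiers**
*An $\ell$-conditioned function has, for each target $x$, an $x$-tier $T_x$ containing all the others, called* canonical. *Suppose that $T_x\subseteq H$, and that two records have the same $\ell$-suffix and the same value $a$ of $\mathtt{suff}^1_H$ but give different contributions for $x$. Then $a\in H-T_x$; in particular, $a\neq\lambda$.*

**Proof** Let $A$ and $B$ be $x$-tiers, and let two records agree on $\mathtt{suff}^1_{A\cup B}$. If the common value is $\lambda$ or lies in $A$, they agree on $\mathtt{suff}^1_A$. Otherwise they agree on $\mathtt{suff}^1_B$. Hence $A\cup B$ is an $x$-tier, and so is the union $T_x$ of all $x$-tiers. In the second claim, $a\in T_x\cup\{\lambda\}$ would make the records agree on $\mathtt{suff}^1_{T_x}$, and their contributions would be equal. ■

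The second idea is to estimate $f^p$ by common prefixes. The *nodes* of $S$ are the prefixes of the strings $w\ltimes$ with $(w,f(w))\in S$. For a node $z$, let
$$\mathtt{est}(z)=\mathtt{lcp}\{f(w)\mid (w,f(w))\in S,\ z\sqsubseteq w\ltimes\}.$$
We always have $f^p(z)\sqsubseteq\mathtt{est}(z)$. The sample *pins* $z$ if $z$ is a node and equality holds, in which case every larger sample pins $z$ too. One example pins $w\ltimes$. The next lemma sharpens the supports used by Burness and McMullin (2021a).

**Lemma 6 Two-example support**
*Suppose that every contribution $\mathtt{cont}_f(x,w)$ is determined by $x$ and $f^p(w)$. For each $w\in\Sigma^*$ there is $\sigma\in\Sigma$ with $f^p(w)=\mathtt{lcp}\{f(w),f(w\sigma)\}$. Two examples therefore pin $w$.*

**Proof** If $\mathtt{cont}_f(\ltimes,w)=\lambda$, any $\sigma$ works. Otherwise let $b$ be its first symbol. An empty contribution leaves $f^p$, and hence all contributions, unchanged. If every non-empty $\mathtt{cont}_f(\sigma,w)$ began with $b$, every $f(wz)$ would thus begin with $f^p(w)b$, contrary to the definition of $f^p$. Choose a $\sigma$ whose contribution begins with another symbol. ■

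The third idea is that subsequential transducers can be learned without reference to tiers (Oncina et al., 1993). We give a proof in the style of Gold (1978), since we need the characteristic set to be computable.

**Lemma 7 Transducer recovery**
*The canonical transducer of a total subsequential function is efficiently identifiable.*

**Proof** In the free group on $\Delta$, put $\delta_w(z)=f(w)^{-1}f(wz)=t_w(\lambda)^{-1}t_w(z)$. Equal tail maps give equal maps $\delta$. Conversely, if $\delta_w=\delta_{w'}$, then $t_{w'}(z)=\gamma\, t_w(z)$ for all $z$, where $\gamma=t_{w'}(\lambda)t_w(\lambda)^{-1}$. Write $\gamma$ in reduced form as $\alpha\beta^{-1}$ with $\alpha,\beta\in\Delta^*$. No $t_{w'}(z)$ contains an inverse, so $\beta$ is a prefix of every $t_w(z)$, which forces $\beta=\lambda$. Then $\alpha$ is a prefix of every $t_{w'}(z)$, so $\alpha=\lambda$ and $t_w=t_{w'}$.

Relabelling the $\sigma$-transition from $t_w$ with $\delta_w(\sigma)$ therefore gives a Mealy machine with pairwise inequivalent states. For any two states, a shortest string $z$ with different label sequences has length below $|Q|$ and can be found in polynomial time. Only the last labels differ, so the two values of $\delta(z)$ differ.

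The learner starts with $U=\{\lambda\}$ and examines the strings $u\sigma$, for $u\in U$, in length-lexicographic order. If the sample shows that $\delta_{u\sigma}\ne\delta_{u'}$ for every $u'\in U$, it adds $u\sigma$ to $U$. Otherwise it directs the transition to the first $u'$ not so distinguished. This takes polynomial time, since only sample inputs can be added.

Let $w_q$ be the least string reaching $q$. Put all $w_q$ and $w_q\sigma$ in the characteristic set. For each two of them that reach different states, add their extensions by a separating string. By induction, the learner selects exactly the strings $w_q$ and directs all transitions correctly.

It remains to pin each $w_q$. This is already done if the final output of $q$ is empty. If it begins with $b$, search along transitions with empty output for a final output, or a non-empty transition output, that does not begin with $b$. One exists by the definition of $f^p$, and we add the corresponding example. The learner now knows $f^p(\lambda)$ and all final outputs. Removing the appropriate final output from $f(w_q\sigma)$ gives $f^p(w_q\sigma)$, and hence the transition outputs. ■

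## 5. Learning One Tier per Target

In this section $\ell$ is fixed, $f$ is $\ell$-conditioned, and $K=(|\Delta|+1)^{\ell+1}$.

Two examples can pin a node, but the learner cannot always tell that they have done so. A larger sample may contain many nodes at which $\mathtt{est}$ is too long, and trusting them could remove a true tier symbol. Our learner therefore reacts only to signs of trouble that an overestimate cannot produce. It always handles the first such sign, following the simulation of counterexample-driven learners by Goldman and Mathias (1996). Like Rivest and Schapire (1993), it then locates one faulty step along the offending string.

A *hypothesis* consists of an initial output $h(\lambda)$, a tier $H_x$ for each target, and a partial table $R$ of output strings called *rules*. The table is indexed by the *keys*
$$\kappa_x(u)=(x,\ \mathtt{suff}^\ell(u),\ \mathtt{suff}^1_{H_x}(u)).$$
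Each target has at most $K$ possible keys. The hypothesis is run by $h(wx)=h(w)\cdot R[\kappa_x(h(w))]$, and it becomes undefined when a needed rule is missing.

**Definition 8 Errors and alarms**

- *An* error *is a pair $(w,x)\in\Sigma^*\times\Sigma_\ltimes$ for which $R[\kappa_x(f^p(w))]$ is missing or differs from $\mathtt{cont}_f(x,w)$.*
- *A* failure *is a string $z\in\Sigma^*\cup\Sigma^*\ltimes$ such that $h(z)$ is undefined, or $h(z)\not\sqsubseteq f^p(z)$, or $z$ ends in $\ltimes$ and $h(z)\ne f^p(z)$.*
- *A* stall *is a string $z\in\Sigma^*$ such that $h(z)$ and all the rules $R[\kappa_x(h(z))]$ are defined, and some $b\in\Delta$ begins the rule for $\ltimes$ and every other non-empty rule among them.*

*An* alarm *is a failure or a stall. Its weight is $|z|$ if it is a failure and $|z|+3$ otherwise. Alarms are ordered by weight, with ties broken length-lexicographically.* Apparent *failures and alarms are defined in the same way on the nodes of $S$, with $\mathtt{est}$ in place of $f^p$.*

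Stalls expose a hypothesis that writes the right symbols too late. Such a hypothesis may compute $f$ without having the canonical tiers.

```
Function learn_grammar(S):
    compute est at every node            (stop if S is empty)
    h(λ) ← est(λ);  R ← ∅;  H_x ← Δ for every target x
    while there is an apparent alarm do
        z ← the first apparent alarm
        if z = λ then stop
        y ← the longest proper prefix of z with h(y) = est(y)
        x ← the symbol that follows y in z
        (x, s, a) ← κ_x(h(y))
        if R[x, s, a] is missing then R[x, s, a] ← est(y)⁻¹ est(yx)
        else if a ≠ λ then H_x ← H_x − {a}
        else stop
    end
    return h(λ), R and the tiers H_x
```
Algorithm 1: Joint induction of tiers and rules

**Lemma 9 Linear time**
*On any sample, Algorithm 1 changes its hypothesis at most $(|\Sigma|+1)(K+|\Delta|)$ times and runs in time $O(|\Sigma|^2K\|S\|)$.*

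**Proof** Each change adds a rule or removes a tier symbol, and neither is ever undone. This gives the first claim.

Arrange the nodes in a prefix tree and compute $\mathtt{est}$ from the leaves upward, representing each value by a length and a pointer to one output below the node. At a branching node, keep the first child's pointer and compare its output with those of the other children, whose pointers are then dropped. Each comparison can be charged to the dropped example, so the comparisons cost $O(\|S\|)$ in total.

To find the first apparent alarm, traverse the tree without descending below apparent failures. At every other visited node $h(z)\sqsubseteq\mathtt{est}(z)$, so it suffices to store $|h(z)|$ and the keys of $h(z)$. On the edge to $zx$, compare the rule with $\mathtt{est}(zx)$ from position $|h(z)|+1$, stopping at the first mismatch.

Along a path to a leaf, the successful comparisons concern distinct positions of that leaf's output. There are thus $O(\|S\|)$ comparisons in the whole tree. Updating keys and testing for stalls costs $O(|\Sigma|)$ per node or compared symbol. The stored lengths determine $y$, so each round takes time $O(|\Sigma|\|S\|)$. ■

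**Lemma 10 Evidence availability**
*Suppose that $h(\lambda)=f^p(\lambda)$.*

1. *If $z$ is the first alarm, then $h(z)$ is undefined or differs from $f^p(z)$, so $z\ne\lambda$. If $y$ is the longest proper prefix of $z$ with $h(y)=f^p(y)$, and $x$ follows $y$ in $z$, then $(y,x)$ is an error.*
2. *If there is an error, there is an alarm. The first alarm has length at most $|Q|K+2$ and can be computed from $\mathcal M$ and the hypothesis in polynomial time.*

**Proof** (1) The first assertion is clear for a failure. Suppose that $z$ is a stall with symbol $b$ and that $h(z)=f^p(z)$. Then $h(z\ltimes)$ begins with $f^p(z)b$. So does every defined $h(z\sigma\ltimes)$: either the rule for $\sigma$ begins with $b$, or it is empty and the same rule for $\ltimes$ applies next. By Lemma 6, one of the strings $f(z)$ and $f(z\sigma)$ does not begin with $f^p(z)b$. This gives a failure of weight at most $|z|+2$, contradicting the choice of $z$.

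For the second assertion, $h(y)=f^p(y)$, whereas $h(yx)$ is undefined or differs from $f^p(yx)$.

(2) Let $n$ be the least length of a string $w$ in an error $(w,x)$. Whether $(w,x)$ is an error depends only on the state reached by $w$ and on $\kappa_x(f^p(w))$. An automaton with at most $|Q|K$ states tracks both. Hence $n<|Q|K$, and $n$ is computable in polynomial time. By induction, $h$ agrees with $f^p$ on all strings of length at most $n$.

Suppose first that there is a failure of length at most $n+3$. By (1), a first alarm that is not a failure would have weight at least $n+4$. The first alarm is therefore the least failure, which has the form $wv$ with $|w|=n$ and $1\le|v|\le3$. Since $h(w)=f^p(w)$, whether $wv$ is a failure depends only on $v$, the state reached by $w$, and the keys of $f^p(w)$ for the targets in $v$. For each $v$, we can find the least suitable $w$ of length $n$ using an automaton with at most $|Q|K^3$ states.

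Now suppose that there is no such failure, and take any error $(w,x)$ with $|w|=n$. As $z=wx$ is not a failure, we have $x\in\Sigma$ and $h(z)b\sqsubseteq f^p(z)$ for some $b\in\Delta$. Neither $z\ltimes$ nor any $z\sigma$ is a failure. So all rules at $h(z)$ exist, the rule for $\ltimes$ begins with $b$, and each other rule is empty or begins with $b$. Thus $z$ is a stall of weight $n+4$, and it precedes all failures. By (1), the first alarm is the least such $wx$, which can be found with the automata of size $|Q|K$. ■

The *ideal run* is Algorithm 1 executed with $f^p$ in place of $\mathtt{est}$ and with all alarms in place of the apparent ones.

**Lemma 11 Tier convergence**
*The ideal run returns a hypothesis with $H_x=T_x$ for all $x$ and $h(w\ltimes)=f(w)$ for all $w$.*

**Proof** We maintain two invariants. First, $T_x\subseteq H_x$. Second, every rule $R[x,s,a]$ with $a\in H_x\cup\{\lambda\}$ is the true contribution of $x$ at some record whose current key is $(x,s,a)$.

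By Lemma 10, each round selects an error $(y,x)$. If the rule is missing, the true contribution is added. Otherwise $f^p(y)$ and the record supplied by the second invariant have the same key and different contributions. Lemma 5 gives $a\in H_x-T_x$, so the run removes $a$ and preserves the first invariant. Keys whose last component is not $a$ are unchanged, which preserves the second.

The run thus never executes `stop`. It makes finitely many changes, as in Lemma 9, and ends with no alarms. By Lemma 10 there are then no errors. Hence the hypothesis computes $f$, and each $H_x$ is an $x$-tier. Since $H_x$ contains $T_x$, they are equal. ■

**Definition 12 Characteristic set**
*The set $C_f$ consists of at most two examples pinning $\lambda$ and, for each round of the ideal run, at most four examples pinning that round's $y$ and $z$. Nodes in $\Sigma^*$ are pinned as in Lemma 6.*

**Lemma 13 Sufficient data**
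*On every sample containing $C_f$, Algorithm 1 reproduces the ideal run. The set $C_f$ has at most $8(|\Sigma|+1)K$ examples, with inputs of length at most $|Q|K+3$, and it is computable from $\mathcal M$ in polynomial time.*

**Proof** The runs start alike because $\lambda$ is pinned. Suppose that they have reached the same hypothesis. Since $f^p(z)\sqsubseteq\mathtt{est}(z)$ at every node, with equality at nodes ending in $\ltimes$, every apparent failure is a failure. Stalls depend only on the hypothesis. Every apparent alarm is therefore an alarm, and its apparent weight is at least its true weight. If there is no alarm, both runs end. Otherwise the first alarm $z$ is pinned, so it is also the first apparent alarm.

Let $y$ be the prefix chosen by the ideal run. It is pinned, so $h(y)=\mathtt{est}(y)$. A prefix $y'$ strictly between $y$ and $z$ is not a failure, and $h(y')\ne f^p(y')$. Thus $h(y')$ is a *proper* prefix of $f^p(y')$ and cannot equal $\mathtt{est}(y')$, whatever else the sample contains. Both runs consequently choose the same $y$ and $x$. If the rule is missing, then $yx$ is a failure, so $yx=z$ and both estimates used for the new rule are exact. The runs therefore make the same change.

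Finally, $|C_f|\le2+4(|\Sigma|+1)(K+|\Delta|)\le8(|\Sigma|+1)K$. The length and computability claims follow from Lemmas 6 and 10. ■

For the matching lower bound we apply the edge-counting argument of Kirkpatrick et al. (2019) to a family in which no example, however long, reveals more than one bit.

**Lemma 14 Necessary data**
*Let $|\Sigma|\ge3$ and $|\Delta|\ge5$. For any learner identifying the canonical tiers of the strongly target-specified OMTSL$_2$ functions, some such function has no characteristic set with fewer than $(|\Sigma|-2)(|\Delta|-4)/2$ examples.*

**Proof** Write $\Sigma=\{\alpha,\beta,x_1,\dots,x_J\}$ and $\Delta=\{A,B,0,1,a_1,\dots,a_I\}$. For each $E\subseteq\{1,\dots,I\}\times\{1,\dots,J\}$, define $f_E$ with empty initial and final outputs as follows.

- If the output so far ends in $a_i$ with $i<I$, or is empty (take $i=0$), then $\alpha$ writes $Aa_{i+1}$ and $\beta$ writes $Ba_{i+1}$. Otherwise both write $\lambda$.
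- The symbol $x_j$ tracks $\{A,B,0,1\}\cup\{a_i\mid(i,j)\in E\}$. It writes $1$ if the last symbol on this tier is $B$, writes $0$ if it is $A$ or some $a_i$, and writes $\lambda$ otherwise.

These outputs are the contributions, since the final outputs are empty. If $(i,j)\notin E$, records ending in $Aa_i$ and $Ba_i$ give different contributions for $x_j$, so $a_i$ belongs to no $x_j$-tier. The canonical tiers therefore determine $E$.

Nothing is written after a $0$ or $1$. Hence $f_E(w)$ depends on $E$ only through the membership of at most one pair, and that pair is determined by $w$.

Choose a characteristic set $S_E$ for each $E$. If $E$ and $E'$ differ in one pair, then $S_E$ or $S_{E'}$ contains an input that depends on that pair. Otherwise their union would be a sample of both functions, on which the learner would have to give two different answers. There are $IJ2^{IJ-1}$ such unordered pairs $\{E,E'\}$, and each example in $S_E$ serves at most one of them. The average of $|S_E|$ over the $2^{IJ}$ sets is thus at least $IJ/2$. ■

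**Theorem 15** *For each fixed $\ell$,* `learn_grammar` *efficiently identifies every total $\ell$-conditioned function together with its canonical tiers. It takes time $O(|\Sigma|^2(|\Delta|+1)^{\ell+1}\|S\|)$ and has characteristic sets of at most $8(|\Sigma|+1)(|\Delta|+1)^{\ell+1}$ examples. For the strongly target-specified OMTSL$_2$ functions with $|\Sigma|\ge3$ and $|\Delta|\ge5$, the optimal worst-case number of examples is $\Theta(|\Sigma||\Delta|)$.*

**Proof** Combine Lemmas 9, 11, 13 and 14. ■

## 6. Learning Nested Tiers

We now let $f$ be target-specified, with any window size $k$ and no given bound on the depth of its hierarchies. We assume that $D$ is *deletion-closed*: deleting one symbol from a record yields a record. This always holds in the input orientation. In the output orientation it holds, for instance, when the records are constrained only by bans on subsequences. It also holds when $f^p(\lambda)=\lambda$ and each output symbol is the invariant contribution of some input symbol, as in analyses where only underspecified segments alternate.

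Fix a target $x$ and define $g$ on $D$ by $g(\rho(w))=\mathtt{cont}_f(x,w)$. A *ranking* $r:\Gamma\to\{0,1,2,\dots\}$ describes the hierarchy whose $i$-th tier is $\{a\mid r(a)\ge i\}$, for $1\le i\le\max r$. Every hierarchy of non-empty tiers arises this way, and we call $r$ adequate when its hierarchy is.

Given a string $v$, list the ranks of its symbols with repetition and add $m$ zeros. Let $\mu_r(v)$ be the $m$-th largest entry. This number is monotone in $r$.

**Definition 16 Hidden occurrences and witnesses**
*The displayed occurrence of $a$ in $uav$ is* hidden *if $r(a)\le\mu_r(v)$. The* view *of a string is obtained by deleting all its hidden occurrences. A* witness *is a triple $(u,a,v)$ with $uav,uv\in D$ and $g(uav)\ne g(uv)$.*

Non-tier symbols of a TSL language can be freely inserted and deleted, a fact used by Jardine and McMullin (2017) and Lambert and Rogers (2020). Hidden occurrences play the same role for a hierarchy, except that their status depends on what follows them.

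**Lemma 17 Views**
*Deleting a hidden occurrence changes neither the view nor the $m$-suffix on any tier of $r$. Two strings have the same $m$-suffixes on all tiers of $r$ if and only if they have the same view.*

**Proof** If $a$ is hidden in $uav$, every tier containing $a$ contains at least $m$ occurrences from $v$. Deleting $a$ thus preserves the tier suffixes. The list for $v$ already has $m$ entries at least as large as $r(a)$, so $\mu_r(u'av)=\mu_r(u'v)$ for every $u'$. The status of all other occurrences is therefore preserved. It follows that a string and its view have the same tier suffixes, and that a view has no hidden occurrences.

It remains to separate two distinct views. Let $v$ be their longest common suffix. After exchanging them if necessary, the first ends in $av$, and the second either equals $v$ or ends in $bv$ with $b\ne a$ and $r(b)\ge r(a)$. Since $a$ is not hidden, $r(a)\ge1$ and $v$ has some number $j<m$ of occurrences on tier $r(a)$. The $(j+1)$-th last symbol on that tier is $a$ in the first view. In the second it is $b$ or does not exist. ■

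**Lemma 18 Deletion criterion**
*A ranking $r$ is adequate if and only if $r(a)>\mu_r(v)$ for every witness $(u,a,v)$.*

**Proof** A witness violating the inequality gives, by Lemma 17, two records with equal tier suffixes and different values of $g$. Conversely, suppose that all the inequalities hold. Deleting a hidden occurrence from a record produces a record, by deletion closure, and preserves $g$. Hence $g$ has the same value on a record and on its view, and Lemma 17 gives adequacy. ■

**Lemma 19 Canonical hierarchy**
*There is a pointwise least adequate ranking $r^*$. For every $a$ with $r^*(a)\ge1$, there is a witness $(u,a,v)$ with $|uv|\le m|\Gamma|$ that is* tight, *meaning that $\mu_{r^*}(v)=r^*(a)-1$. Moreover, $\max r^*\le|\Gamma|$.*

**Proof** Let $r_1,r_2$ be adequate and let $r$ be their pointwise minimum. For a witness $(u,a,v)$, choose $i$ with $r(a)=r_i(a)$. Then $r(a)>\mu_{r_i}(v)\ge\mu_r(v)$, so $r$ is adequate. Now choose, for each symbol, an adequate ranking minimizing its rank. The minimum of these finitely many rankings is $r^*$.

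If a symbol of positive rank had no tight witness, lowering its rank by one would preserve every inequality in Lemma 18, contradicting minimality. Tight witnesses also show that the positive values of $r^*$ form an initial segment of the positive integers. Hence $\max r^*\le|\Gamma|$.

To shorten a tight witness, delete from $u$ or $v$ any occurrence followed in $uv$ by $m$ further copies of the same symbol. It is hidden in both $uav$ and $uv$, so both values of $g$ are preserved. So is $\mu_{r^*}(v)$. When no such occurrence remains, $|uv|\le m|\Gamma|$. ■

We call the hierarchy of $r^*$ *canonical*. It has the fewest tiers of any adequate hierarchy, and its $i$-th tier is contained in the $i$-th tier of every other. Unlike the canonical tiers of Section 5, it is a least solution, so the learner approaches it from below. The procedure resembles constraint demotion (Tesar and Smolensky, 1998). Its argument $P$ is a set of pairs $(s,g(s))$, which Lemma 21 will extract from the sample.

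```
Function get_hierarchy(P):
    W ← {(a, v) | (uav, c) ∈ P and (uv, c′) ∈ P for some u and c ≠ c′}
    r(a) ← 0 for every a ∈ Γ
    while some (a, v) ∈ W has r(a) ≤ μ_r(v) and r(a) < |Γ| do
        r(a) ← r(a) + 1
    end
    return r
```
Algorithm 2: Hierarchy induction

**Lemma 20 Hierarchy convergence**
*Algorithm 2 runs in polynomial time. It returns $r^*$ whenever $P$ includes both records of a tight witness for each symbol of positive canonical rank.*

**Proof** The set $W$ is found by comparing pairs of records at each possible deletion site, and the loop makes at most $|\Gamma|^2$ increments.

Suppose that $r\le r^*$ and that $(a,v)\in W$ has $r(a)\le\mu_r(v)$. Then $r(a)\le\mu_{r^*}(v)<r^*(a)\le|\Gamma|$. The increment is therefore allowed and preserves $r\le r^*$. At termination, $r(a)>\mu_r(v)$ throughout $W$.

We show by induction on $i$ that the final ranking satisfies $r\ge\min(r^*,i)$. This is trivial for $i=0$. Assume it for $i$, and let $r^*(a)\ge i+1$. The tight witness for $a$ has $\mu_{r^*}(v)\ge i$, so $\mu_r(v)\ge i$ and $r(a)\ge i+1$. Thus $r=r^*$. ■

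**Lemma 21 Polynomial data**
*There is a polynomial-time procedure for extracting $P$ from $S$ such that Lemma 20 applies to every target whenever $S$ contains a certain set. This set is computable in time polynomial in $k$ and the size of $\mathcal M$. In the output orientation it has at most $(|\Sigma|+1)(4|\Sigma|+2)|\Delta|$ examples, with inputs of length at most $m|\Delta|+3$.*

**Proof** We first compute tight witnesses. For each value $c$ of $g$, we obtain a nondeterministic automaton $N_c$ for $g^{-1}(c)$ from $\mathcal M$. Keep its input or output labels according to the orientation, including the initial output in the latter case, and accept at the states where $x$ contributes $c$. Split long labels and eliminate empty moves.

Given $r$, $a$ and $i$, finding a witness $(u,a,v)$ with $\mu_r(v)\ge i$ is now a reachability problem of polynomial size. Run $N_c$ and $N_{c'}$ together for some $c\ne c'$, let the first alone read $a$, and run them together again. If $i>0$, count up to $m$ symbols of rank at least $i$ in the last phase.

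Using this search with $i=r(a)$ in place of $W$, Algorithm 2 computes $r^*$. Searching with $r=r^*$ and $i=r^*(a)-1$ then gives tight witnesses, which we shorten as in Lemma 19. Over all targets, this yields at most $2(|\Sigma|+1)|\Gamma|$ records, each of length at most $m|\Gamma|+1$. Accepting paths supply inputs having these records.

In the input orientation, take the examples for these inputs together with the set from Lemma 7. The learner recovers $\mathcal M$ and uses it to form $(w,\mathtt{cont}_f(x,w))$ for every sample input $w$.

In the output orientation, call $w$ *certified* if $w$ and all $w\sigma$ are sample inputs. The learner can check this, and Lemma 6 shows that certified nodes are pinned. It puts $(f^p(w),\mathtt{cont}_f(x,w))$ in $P$ when $w$ and $wx$ are certified, or when $w$ is certified and $x=\ltimes$. Each required record thus costs at most $2|\Sigma|+1$ examples. Deleting an input symbol with empty contribution leaves the record unchanged, so we can take $|w|\le m|\Delta|+1$. ■

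**Theorem 22** *For every $k\ge2$, the canonical hierarchies of the following total functions are efficiently identifiable, with bounds polynomial in $k$ and no prior bound on depth:*

1. *all target-specified IMTSL$_k$ functions;*
2. *all target-specified OMTSL$_k$ functions for which $f^p(\Sigma^*)$ is deletion-closed.*

*In the second case, $O(|\Sigma|^2|\Delta|)$ examples with inputs of length $O(k|\Delta|)$ suffice, whatever the number of states.*

**Proof** Apply Lemmas 19, 20 and 21 to each target. ■

## 7. Limits on Tier Learning

The conjecture that arbitrary tiers are hard to learn must concern economical sets of tiers, because the set of all tiers of size at most two is adequate for every MTSL$_k$ function. Indeed, the last symbol on a tier $T$, if there is one, is the unique $a\in T$ that is last on $\{a,b\}$ for every $b\in T$. Removing that occurrence and repeating recovers the $m$-suffix on $T$. We therefore ask for tiers that are nested or few in number. Three states are enough to make either request hard.

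**Definition 23 Test function**
*Let $U$ and $V$ be disjoint, finite, non-empty sets of non-empty strings over $\Delta_0$. Put $\Delta=\Delta_0\cup\{\#\}$ for a new symbol $\#$, and $\Sigma=\{\sigma_y\mid y\in U\cup V\}\cup\{\tau\}$. The transducer for $f_{U,V}$ has states $q_0,q_U,q_V$ and empty initial and final outputs. From the initial state $q_0$, the symbol $\sigma_y$ writes $y$ and moves to $q_U$ or $q_V$ according to which set contains $y$. All other transitions are loops. They write $\lambda$, except that $\tau$ writes $\#$ at $q_U$.*

This transducer is canonical, and its output records are $\{\lambda\}\cup V\cup U\#^*$. Targets other than $\tau$ need only know whether the record is empty, so the tier $\Delta$ is adequate for them.

Say that a set of tiers *separates* two strings if their $m$-suffixes differ on some member. A set adequate for $\tau$ must separate every string in $U$ from every string in $V$. Conversely, a set of tiers within $\Delta_0$ is adequate for $\tau$ if it separates every string in $U$ from every string in $V\cup\{\lambda\}$.

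**Lemma 24 Nested tiers encode satisfiability**
*Fix $k\ge2$. From a 3-CNF formula with three distinct variables in each clause, one can construct $U,V$ in polynomial time so that:*

1. *any hierarchy adequate for $\tau$ yields a satisfying assignment in polynomial time;*
2. *if the formula is satisfiable, two nested tiers are adequate for $\tau$ when $k=2$, and one tier is adequate when $k\ge3$.*

**Proof** Let $\Delta_0$ contain all literals and a separate *selector* for each occurrence of a literal in a clause. Consider a selector $c$ with literal $p$, whose complement is $\bar p$. Let $e$ be the string of the other two selectors of its clause. Put
$$s=\begin{cases}c&\text{if }m=1,\\ e\,c^{m-1}&\text{if }m\ge2,\end{cases}\qquad u_c=p\,\bar p^{\,m}\,e\,s,\qquad v_c=\bar p^{\,m}\,s.$$
Let $U$ and $V$ collect the strings $u_c$ and $v_c$. They are disjoint, since only the former contain complementary literals.

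(1) Let $r$ be adequate. In any clause, choose a selector $c$ of greatest rank. Both symbols of the displayed $e$ in $u_c$ are hidden. For $m=1$ each is followed by $c$, and for $m\ge2$ each is followed by another copy of itself and $m-1$ copies of $c$. If $r(p)\le r(\bar p)$, the initial $p$ is hidden as well. By Lemma 17, which does not use deletion closure, $u_c$ and $v_c$ would then not be separated. Hence $r(p)>r(\bar p)$. Making a variable true exactly when it outranks its negation therefore satisfies every clause.

(2) Fix a satisfying assignment, and in each clause choose one selector whose literal is true. Let $L$ be the set of true literals, and let $T$ consist of $L$ and the chosen selectors.

For $m=1$, use $L\subseteq T$. Every $u_c$ has a selector last on $T$ and a literal last on $L$. No $v_c=\bar p c$ has both properties, since $\bar p$ is false when $c$ is chosen. Nor does $\lambda$.

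For $m\ge2$, use $T$ alone. Let $c_*$ be the chosen selector in the clause of $c$, and let $p_*$ be its literal. Erasing the symbols outside $T$ gives the following strings.

| | from $u_c$ | from $v_c$ |
|---|---|---|
| $c=c_*$ | $p_*c_*^{m-1}$ | $c_*^{m-1}$ |
| $c\ne c_*$, $p$ true | $p\,c_*c_*$ | $c_*$ |
| $c\ne c_*$, $p$ false | $\bar p^{\,m}c_*c_*$ | $\bar p^{\,m}c_*$ |

The last symbol separates these strings from $\lambda$ and from those of other clauses. If $m\ge3$, each $m$-suffix on the $U$ side contains a literal and at least two selectors, while no $m$-suffix on the $V$ side does. If $m=2$, the suffixes on the $U$ side are $p_*c_*$ and $c_*c_*$, and those on the $V$ side are $c_*$ or $\bar p c_*$. Here $\bar p\ne p_*$, because the clause has distinct variables. ■

**Lemma 25 Unrestricted tiers encode colouring**
*Fix $k\ge2$. From a 3-uniform hypergraph with at least one edge, one can construct $U,V$ in polynomial time so that:*

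1. *any $d$ tiers adequate for $\tau$ yield a colouring with at most $2^d$ colours and no monochromatic edge;*
2. *if the hypergraph is 2-colourable, one set of two tiers is adequate for all targets.*

**Proof** Let $\Delta_0$ be the vertex set. Order each edge as $(a,b,c)$, and put $abc^m$ in $U$ and $c^m$ in $V$.

For (1), colour each vertex by the set of tiers containing it. If $(a,b,c)$ were monochromatic, every tier would contain all three vertices or none, and no tier would separate $abc^m$ from $c^m$.

For (2), use the two colour classes. Records in $U\#^*$ have non-empty suffixes on both tiers, records in $V$ on exactly one, and $\lambda$ on neither. The suffixes therefore determine the state. ■

**Theorem 26** *Unless P = NP, no efficient learner performs any of the following tasks for total OMTSL$_k$ functions, even when their canonical transducers have three states:*

1. *for $k=2$, finding adequate hierarchies of any depth, given that two nested tiers per target suffice;*
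2. *for any fixed $k\ge3$, finding adequate hierarchies of any depth, given that one tier per target suffices;*
3. *for any fixed $k,d\ge2$, finding an adequate set of at most $d$ tiers for each target, given that two tiers suffice for the whole function.*

**Proof** Given a formula, construct the transducer of Lemma 24, compute a characteristic set, and run the learner on it. Cut off both computations at their polynomial time bounds. If a hierarchy for $\tau$ is returned, extract an assignment as in that lemma and test it. A satisfiable formula gives a function in the promised class, so the test succeeds. An unsatisfiable formula cannot pass the test. This decides 3-SAT and proves (1) and (2).

For (3), the same procedure with Lemma 25 colours every 2-colourable 3-uniform hypergraph with $2^d$ colours in polynomial time. Dinur et al. (2005) proved that colouring such hypergraphs with any constant number of colours is NP-hard. ■

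The computability of characteristic sets matters here. A teacher with unlimited time can solve the hard problem and spell out the answer inside an input. Such coding is a familiar concern in models of teaching (Goldman and Mathias, 1996), and we record its consequence only to delimit Theorem 26.

**Proposition 27 Coded hierarchies**
*Fix $k$ and assume $|\Sigma|\ge2$. If characteristic sets need only have polynomial size, adequate hierarchies of minimum depth are identifiable in polynomial time for all total target-specified OMTSL$_k$ functions.*

**Proof** Given $\mathcal M$, the adequacy of a ranking $r:\Delta\to\{0,\dots,|\Delta|\}$ can be tested in polynomial time. Views are computed by a right-to-left transducer that remembers the $m$ largest ranks seen, using at most $(|\Delta|+1)^m$ states. Apply it to the automata $N_c$ constructed in the proof of Lemma 21. By Lemma 17, $r$ is adequate exactly when the resulting languages are pairwise disjoint.

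Order the rankings by maximum rank and then lexicographically, and encode them in binary over $\Sigma$. The learner recovers $\mathcal M$ by Lemma 7. For each target, it returns the first adequate ranking among those encoded by sample inputs. It suffices to add to the set of Lemma 7 one example per target, encoding that target's first adequate ranking. ■

## 8. Discussion and Conclusion

Independent processes multiply the states of a transducer, but the number of examples needed to identify them grows only as $|\Sigma||\Delta|$. An interaction with a fixed local context, of the kind found in Samala, keeps the number of examples polynomial in the alphabets and the time linear in the sample. Individual examples may still be long, since the bound on their length in Lemma 13 depends on $|Q|$.

For nested tiers the two orientations behave differently. Every string is a possible input, so single deletions reveal the whole hierarchy. An output-oriented function can withhold the strings needed for these comparisons, and the reductions of Section 7 exploit this freedom. The hardness results rely on growing alphabets and on artificial functions, so they do not show that any attested pattern is hard to learn.

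Three questions remain. We do not know whether the number of examples needed for input-oriented hierarchies can be made independent of the number of states by an efficient learner. Nor have we found a natural condition covering both local conditioning and deletion closure. Finally, the positive results assume total functions and noise-free samples, and real lexicons call for relaxing both assumptions.

## References

Phillip Burness. *Non-local Phonological Processes as Multi-tiered Strictly Local Maps.* Doctoral dissertation, University of Ottawa, 2022.

Phillip Burness and Kevin McMullin. Efficient learning of Output Tier-based Strictly 2-Local functions. In *Proceedings of the 16th Meeting on the Mathematics of Language*, pages 78–90, 2019.

Phillip Burness and Kevin McMullin. Multi-tiered strictly local functions. In *Proceedings of the 17th SIGMORPHON Workshop*, pages 245–255, 2020.

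Phillip Burness and Kevin McMullin. Learning multiple independent tier-based processes. In *Proceedings of the 15th ICGI*, PMLR 153, pages 66–80, 2021a.

Phillip Burness and Kevin McMullin. More efficiently identifying the tiers of strictly 2-local tier-based functions. In *Proceedings of the 17th Meeting on the Mathematics of Language*, pages 38–49, 2021b.

Jane Chandlee, Rémi Eyraud, and Jeffrey Heinz. Output strictly local functions. In *Proceedings of the 14th Meeting on the Mathematics of Language*, pages 112–125, 2015.

Colin de la Higuera. Characteristic sets for polynomial grammatical inference. *Machine Learning*, 27:125–138, 1997.

Irit Dinur, Oded Regev, and Clifford Smyth. The hardness of 3-uniform hypergraph coloring. *Combinatorica*, 25:519–535, 2005.

E. Mark Gold. Complexity of automaton identification from given data. *Information and Control*, 37:302–320, 1978.

Sally A. Goldman and H. David Mathias. Teaching a smarter learner. *Journal of Computer and System Sciences*, 52:255–267, 1996.

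Jeffrey Heinz, Chetan Rawal, and Herbert G. Tanner. Tier-based strictly local constraints for phonology. In *Proceedings of the 49th Annual Meeting of the ACL*, pages 58–64, 2011.

Adam Jardine and Kevin McMullin. Efficient learning of tier-based strictly $k$-local languages. In *Language and Automata Theory and Applications*, pages 64–76, 2017.

David Kirkpatrick, Hans U. Simon, and Sandra Zilles. Optimal collusion-free teaching. arXiv:1903.04012, 2019.

Dakotah Lambert and James Rogers. Tier-based strictly local stringsets: Perspectives from model and automata theory. In *Proceedings of the Society for Computation in Linguistics*, 2020.

Erwann Loulergue and Peter Habermehl. Passive learning of symbolic automata over monotonic algebras. arXiv:2606.06050, 2026.

Kevin McMullin, Alëna Aksënova, and Aniello De Santo. Learning phonotactic restrictions on multiple tiers. In *Proceedings of the Society for Computation in Linguistics*, pages 377–378, 2019.

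José Oncina, Pedro García, and Enrique Vidal. Learning subsequential transducers for pattern recognition interpretation tasks. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 15:448–458, 1993.

Ronald L. Rivest and Robert E. Schapire. Inference of finite automata using homing sequences. *Information and Computation*, 103:299–347, 1993.

Logan Swanson. Learning multi tier-based strictly 2-local languages. In *Proceedings of the Meeting on the Mathematics of Language*, ACL Anthology 2025.mol-1.3, 2025.

Bruce Tesar and Paul Smolensky. Learnability in Optimality Theory. *Linguistic Inquiry*, 29:229–268, 1998.
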